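\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\eps{\varepsilon}
\def\om{\omega}
\def\oO{\overline\Omega}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Dimension-free variance exponents for minibatches in SGD, and the losses that admit them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of stochastic gradient descent (SGD) is governed by the variance of its minibatch gradients. For minibatches of size $p$ in dimension $d$, Bardenet, Ghosh and Lin lowered this variance from $1/p$ to $p^{-1-1/d}$ with determinantal point processes, and later work reached $p^{-1-2/d}$. These gains become significant only when $p$ is exponential in $d$. We give an unbiased, equally weighted minibatch sampler that does not look at the loss and works on every bounded dataset. It retains the rate $p^{-1-2/d}$ for Lipschitz gradients when $d\ge2$. For every linear model with a real-analytic loss and bounded parameters, its variance is at most $Cp^{-1}(d/p)^{\om}$, where neither $C$ nor $\om>0$ depends on $d$. A similar bound holds for norm-bounded analytic networks of any depth. We then prove a converse for all samplers that do not depend on the current iterate. Analyticity is necessary, and a non-polynomial loss has optimal exponent $\om=1$ exactly up to its radius of convergence. For logistic regression with parameters of norm at most $R$, the optimal exponent thus has a phase transition at $R=\pi$, and we determine it within a factor $1.2$ for every $R$.
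\end{abstract}

\section{Introduction}
Suppose that we wish to solve
\begin{equation}\label{e:erm}
\min_\theta\ \frac1N\sum_{i=1}^N\mathcal L(z_i,\theta)+\mathrm{pen}(\theta),
\end{equation}
and that each step of the optimizer may evaluate only $p\ll N$ of the gradients $\nabla_\theta\mathcal L(z_i,\theta)$. The evaluated items form a \emph{minibatch}. A uniformly random minibatch estimates the full gradient with variance of order $1/p$.

Bardenet, Ghosh and Lin \cite{BGL21} showed that dependence within the minibatch can change this order. For i.i.d.\ data with a density in $\R^d$, and under a Lipschitz assumption, they obtained variance $\mathcal O_P(p^{-1-1/d})$ from determinantal point processes (DPPs). The exponent has since been raised to $1+2/d$ \cite{TGBG26}, and $d$ has been replaced by an intrinsic dimension \cite{TGG26,GTG26}. In all these bounds, gaining a factor $M$ over $1/p$ takes a batch of size at least $M^{d/2}$, with $d$ the relevant dimension. The discussion in \cite{BGL21} asks for a better dependence of the exponent on $d$ when gradients are smooth, and for a theory covering discrete labels.

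This paper removes the dimension from the exponent. Our main setting is a linear model, whose gradients have the form
\begin{equation}\label{e:glm}
g_\theta(z)=\phi(\ip z\theta)\,z,\qquad\|\theta\|\le R.
\end{equation}
We call $\phi$ the \emph{link}. In Section~\ref{s:est} we build two unbiased estimators. In Section~\ref{s:analysis} we prove that, for real-analytic $\phi$ and every dataset in the unit ball, the first has variance at most
\begin{equation}\label{e:headline}
\frac Cp\Big(\frac dp\Big)^{\om},\qquad C,\om>0\text{ depending only on $\phi$ and $R$}.
\end{equation}
A factor $M$ is then gained with a batch of size $\mathcal O(dM^{1/\om})$, which is linear in $d$. The second estimator is tuned to the link and improves $\om$ for logistic regression. We also show that analyticity is necessary for \eqref{e:headline}, and we bound the optimal $\om$ from both sides in terms of the complex singularities of $\phi$ (Theorem~\ref{t:opt}). Section~\ref{s:examples} treats regression, deep networks and Lipschitz links.

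Two ideas drive the upper bounds. A minibatch can balance polynomials of all degrees at once, and the effect of this balance can be continued analytically beyond the disc where the Taylor series of $\phi$ converges. The converse reverses this reasoning: an accurate sampler forces the Gegenbauer coefficients of $\phi$ to be small in every dimension, and this yields an analytic continuation of $\phi$.

\paragraph{Notation.} The data $z_1,\dots,z_N$ are arbitrary points of the Euclidean unit ball of $\R^d$, labels included, and $1\le p\le N$. For unnormalized data, $R$ should be read as the product of the data radius and the parameter radius. For a function $g$ with values in a real or complex Euclidean space, and $A\subset[N]$ of size $p$, put
\[
\Xi_N(g)=\frac1N\sum_{i=1}^Ng(z_i),\qquad \Xi_A(g)=\frac1p\sum_{i\in A}g(z_i),\qquad \mathsf v(g)=\frac1N\sum_{i=1}^N\|g(z_i)-\Xi_N(g)\|^2 .
\]
We write $\var[X]=\E\|X-\E X\|^2$. Only the minibatch is random. Constants $C,c>0$ may change from line to line, and they never depend on $d$, $N$, $p$ or the data.

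\section{Background and earlier work}
\paragraph{The variance in SGD.} For smooth, strongly convex objectives and stepsizes proportional to $t^{-\alpha}$, $0<\alpha<1$, the bound of \cite{BM11} on $\E\|\theta_t-\theta_\star\|^2$ has leading term proportional to $t^{-\alpha}$ times the variance of the gradient estimator at the minimizer $\theta_\star$. As in \cite{BGL21}, our estimates can be inserted in that bound, with $R=\|\theta_\star\|$.

\paragraph{The determinantal benchmark.} The orthogonal polynomial approach of \cite{BGL21} was developed further in \cite{BGST24,JK26}. The best determinantal rate known to us is $p^{-1-2s/d}$ for $s$-H\"older functions, $0<s\le1$ \cite{TGBG26,GTG26}. The following observation shows that repulsion alone cannot give \eqref{e:headline}.

\begin{proposition}\label{p:dpp}
Let the $z_i$ be unit vectors with $\ip{z_i}{z_j}\le\eta$ for $i\ne j$, where $0\le\eta\le1$. Let $A$ be a random set with $\E|A|\le p$, with $\pi_i=\mathbb P(i\in A)>0$, and with nonpositively correlated inclusion indicators. Then
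\[
\var\Big[\sum_{i\in A}\frac{z_i}{N\pi_i}\Big]\ge(1-\eta)\Big(\frac1p-\frac1N\Big).
\]
\end{proposition}
\begin{proof}
Put $w_i=\mathbf 1_{i\in A}/(N\pi_i)$. The variance equals $\sum_{i,j}\cov(w_i,w_j)\ip{z_i}{z_j}$, which is at least $(1-\eta)\sum_i\var[w_i]+\eta\var[\sum_iw_i]$. By Cauchy--Schwarz, $\sum_i\var[w_i]=N^{-2}\sum_i\pi_i^{-1}-N^{-1}\ge p^{-1}-N^{-1}$.
\end{proof}

This covers every DPP with a Hermitian kernel, applied to \eqref{e:glm} at $\theta=0$ when $\phi(0)\neq0$. For i.i.d.\ uniform points on the sphere, $\eta=\sqrt{6\log N/d}$ works with probability at least $1-1/N$. When $d\gg\log N$, such DPPs therefore gain asymptotically nothing over sampling without replacement.

\paragraph{Discrepancy as a subsampling tool.} The closest result to ours is due to Karnin and Liberty \cite{KL19}. By balancing all tensor powers of the data, they obtain coresets with uniform error $\mathcal O(\sqrt d/p)$ for $\phi(\ip z\theta)$, when $R$ is smaller than the radius of convergence of $\phi$. We use their lifting, and the case $\om=1$ of Theorem~\ref{t:first} is a variance analogue of their result. Kernel thinning \cite{DM22} gives dimension-free error bounds for a fixed function in a reproducing kernel Hilbert space. Sigmoids of any slope can be approximated within $\eps$ in such a space with norm polynomial in $1/\eps$ \cite{SSS11}, which already points to some positive exponent for that link. To our knowledge, the exponents below for $R$ beyond the radius of convergence, and the converse, are new.

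\section{Balanced signs, and two gradient estimators}\label{s:est}
\subsection{From signs to minibatches}
A \emph{signing rule} assigns to each $S\subset[N]$ of even size the law of a random vector $\eps\in\{\pm1\}^S$ with $\E\eps=0$ and $\sum_{i\in S}\eps_i=0$. We turn a signing rule into a minibatch by rounding one binary digit at a time, as in \cite{LSV86,Doe06}.

Let $J=\lceil\log_2N\rceil$ and write $2^Jp=kN+k'$ with $0\le k'<N$. Set $\pi^J_i=2^{-J}(k+1)$ on a uniformly random set of $k'$ indices, and $\pi^J_i=2^{-J}k$ elsewhere. For $j=J,\dots,1$, let $S_j$ be the set of $i$ such that $2^j\pi^j_i$ is odd. Draw signs $\eps^j$ on $S_j$, extend them by zero, and put $\pi^{j-1}=\pi^j+2^{-j}\eps^j$. By induction, the entries of $\pi^j$ lie in $2^{-j}\mathbb Z\cap[0,1]$ and sum to $p$. In particular $|S_j|$ is even, and $\pi^0$ is the indicator of a set $A$ of size $p$.

\begin{proposition}\label{p:round}
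For every $g$, we have $\E\,\Xi_A(g)=\Xi_N(g)$ and
\begin{equation}\label{e:round}
p^2\var[\Xi_A(g)]\le\mathsf v(g)+\sum_{j=1}^J4^{-j}\,\E\Big\|\sum_{i\in S_j}\eps^j_ig(z_i)\Big\|^2.
\end{equation}
If $0\le\om\le1$ and $\E\|\sum_{i\in S}\eps_ig(z_i)\|^2\le\Gamma|S|^{1-\om}$ for every nonempty even $S$, then $\var[\Xi_A(g)]\le(\Gamma+\mathsf v(g))\,p^{-1-\om}$.
\end{proposition}
\begin{proof}
The vectors $(p/N)\mathbf 1,\pi^J,\dots,\pi^0$ form a martingale. This gives unbiasedness, and the variances of the increments add up. The first increment sums to zero and has entries at most $1/N$ in absolute value, so it contributes at most $\mathsf v(g)$. This proves \eqref{e:round}. Finally, $\mathbf 1_{i\in S_j}\le2^j\pi^j_i$ gives $|S_j|\le2^jp$, and $\sum_{j\ge1}4^{-j}2^{j(1-\om)}\le1$.
\end{proof}

\subsection{The Gram--Schmidt walk}\label{s:gsw}
We use the walk of \cite{BDGL18} through the covariance bound of Harshaw, S\"avje, Spielman and Zhang \cite{HSSZ24}, with their design parameter set to $1/2$. \emph{Given vectors of norm at most one with Gram matrix $G$, the walk outputs in polynomial time a random sign vector with mean zero and covariance $\preceq2(I+G)^{-1}$.}

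Let $(v_i)_{i\in S}$ have norm at most one, and split $S$ into pairs $(i,i')$. Run the walk on the vectors $(v_i-v_{i'})/2$. Give $i$ the sign of its pair and $i'$ the opposite sign. These signs are centred and sum to zero. Since $2(I+G)^{-1}\preceq2I$ and $2G(I+G)^{-1}\preceq2I$, they satisfy
\begin{equation}\label{e:gsw}
\E\Big\|\sum_{i\in S}\eps_ig(z_i)\Big\|^2\le2\sum_{(i,i')}\|g(z_i)-g(z_{i'})\|^2\quad\text{for all }g,\qquad\cov\Big(\sum_{i\in S}\eps_iv_i\Big)\preceq8I.
\end{equation}

\subsection{A first estimator: match, lift, and balance}
Pair the points of $S$ so as to minimize $\sum\|z_i-z_{i'}\|^2$, and apply Section~\ref{s:gsw} to $v_i=\Phi(z_i)$, where
\[
\Phi(z)=\bigoplus_{k\ge0}\frac{z^{\otimes k}}{\sqrt{(k+1)(k+2)}},\qquad\|\Phi(z)\|\le1.
\]
Call the resulting minibatch $A_1$. Its law depends only on the data and on $p$.

\paragraph{Cost.} The inner product $\ip{\Phi(z)}{\Phi(z')}$ equals $t^{-2}(t+(1-t)\log(1-t))$ at $t=\ip z{z'}$, extended by continuity. One draw of $A_1$ thus takes $J$ matchings and $J$ walks, in time polynomial in $N$ and $d$. No gradient is evaluated, so minibatches can be drawn before training and shared between models.

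\subsection{A second estimator: tailor the signs to the link}
Fix $\phi$ and $R$. For each even $S$, choose a law of centred signs with zero sum that minimizes
\begin{equation}\label{e:game}
\sup_{\|\theta\|\le R}\E\Big\|\sum_{i\in S}\eps_ig_\theta(z_i)\Big\|^2 .
\end{equation}
These laws form a compact polytope, so a minimizer exists. Call the resulting minibatch $A_2$. Its law does not depend on $\theta$. We have no efficient algorithm for it, and we use it to locate the optimal exponent.

\section{Analysis of balanced sampling of gradients}\label{s:analysis}
Both estimators are unbiased by Proposition~\ref{p:round}. We first check that $A_1$ is never much worse than independent sampling, and that for $d\ge2$ it attains the H\"older rate of \cite{TGBG26} on every dataset.

\begin{proposition}\label{p:base}
For every $g$, $\var[\Xi_{A_1}(g)]\le5\mathsf v(g)/p$. If $\|g(z)-g(z')\|\le\|z-z'\|^s$ with $0<s\le1$, then $\var[\Xi_{A_1}(g)]\le Cp^{-1-2s/\max(d,2)}$ with $C$ absolute.
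\end{proposition}
\begin{proof}
The first bound in \eqref{e:gsw} is at most $4\sum_{i\in S}\|g(z_i)-\Xi_N(g)\|^2$, and $\mathbb P(i\in S_j)\le2^jp/N$. So \eqref{e:round} gives $p^2\var[\Xi_{A_1}(g)]\le(1+4p)\mathsf v(g)$.

Let $n=|S|$ and $d'=\max(d,2)$. The optimal pairing has cost at most $Cn^{1-2/d'}$. For $d\ge3$, comparing volumes shows that any $k\ge2$ points of the ball contain a pair at distance at most $4k^{-1/d}$, and removing such pairs greedily costs at most $48n^{1-2/d}$. For $d\le2$, pair consecutive points along the Hilbert curve, which is $1/2$-H\"older. By concavity, $\sum\|z_i-z_{i'}\|^{2s}\le Cn^{1-2s/d'}$. Now apply \eqref{e:gsw} and Proposition~\ref{p:round}.
\end{proof}

\subsection{Regularity: lenses and a scale of algebras}\label{s:reg}
For $B>0$ and $0<\om\le1$, let $L(B,\om)$ be the closure of $\{B\tanh u:|\im u|\le\pi\om/4\}$. This \emph{lens} is bounded by two circular arcs that meet at $\pm B$ at angle $\pi\om$. Its half-height is $B\tan(\pi\om/4)$. It is a disc for $\om=1$, and it shrinks to $[-B,B]$ as $\om\to0$. Hence every real-analytic function on $\R$ is holomorphic near $L(B,\om)$ for some $\om>0$.

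Fix $\rho>1$. For a complex function $f$ on the finite set $\{z_1,\dots,z_N\}$, put $|f|_0=\max_i|f(z_i)|$ and
\[
|f|_1=\inf\Big\{\sum_k\rho^k\|T_k\|\ :\ f(z_i)=\sum_k\ip{T_k}{z_i^{\otimes k}}\text{ for all }i\Big\}.
\]
Here the sums are finite and the tensors $T_k$ carry the Euclidean norm. Both norms are submultiplicative, and $|f|_0\le|f|_1$. For $0<\om<1$, let $|f|_\om$ be the complex interpolation norm. It is the infimum of $\sup_{y\in\R}\max(|F(iy)|_0,|F(1+iy)|_1)$ over bounded continuous $F$ on the strip $0\le\re w\le1$ that are holomorphic inside and satisfy $F(\om)=f$.

Multiplying such families shows that $|\cdot|_\om$ is submultiplicative, and $|1|_\om=1$. We also use Calder\'on's reiteration theorem \cite[Theorem 4.6.1]{BL76}: interpolating between $|\cdot|_0$ and $|\cdot|_\beta$ with parameter $\om$ gives exactly $|\cdot|_{\beta\om}$. In particular, $|f|_\om$ is nondecreasing in $\om$.

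\begin{lemma}\label{l:lens}
Let $0<\beta,\om\le1$, and let $\phi$ be holomorphic near $L(B_0,\om)$. If $f$ is real and $|f|_\beta\le B_0$, then $|\phi(f)|_{\beta\om}\le C(\phi,B_0,\om)$.
\end{lemma}
\begin{proof}
For $\om=1$, sum the Taylor series. Otherwise choose $B>B_0$ and $\om'\in(\om,1)$ such that $\phi$ is holomorphic near $L(B,\om')$. Define $\eta\in(0,1)$ by $\eta+(1-\eta)\om=\om'$. For $x\in\R$ and either sign, put
\[
\zeta(w)=B\tanh\Big(x\pm\frac{i\pi}4\big(\eta+(1-\eta)w\big)\Big),\qquad0\le\re w\le1.
\]
All these points lie in $\{B\tanh u:\pi\eta/4\le|\im u|\le\pi/4\}$. The closure of this set meets $\R$ only at $\pm B$, so it is at some distance $\delta>0$ from $[-B_0,B_0]$. Hence $F(w)=(\zeta(w)-f)^{-1}$ is holomorphic, and $|F(w)|_0\le1/\delta$ on the whole strip. On $\re w=1$ we have $|\zeta(w)|=B$, and the Neumann series gives $|F(w)|_\beta\le1/(B-B_0)$. By reiteration,
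\[
|(\zeta(\om)-f)^{-1}|_{\beta\om}\le\max\big(\delta^{-1},(B-B_0)^{-1}\big).
\]
As $x$ and the sign vary, $\zeta(\om)$ covers the boundary of $L(B,\om')$ except for its two vertices. Integrate this bound in Cauchy's formula $\phi(f)=\frac1{2\pi i}\oint\phi(\zeta)(\zeta-f)^{-1}d\zeta$.
\end{proof}

\subsection{Reduced fluctuations in every dimension}
\begin{theorem}\label{t:first}
Let $0<\om\le1$ and let $\phi$ be holomorphic near $L(R,\om)$. Then, for every dataset and every $\|\theta\|\le R$,
\[
\var[\Xi_{A_1}(g_\theta)]\le\frac{C(\phi,R,\om)}p\Big(\frac dp\Big)^\om .
\]
\end{theorem}
\begin{proof}
By \eqref{e:round} and \eqref{e:gsw}, a function $\ip v{\Phi(\cdot)}$ has variance at most $(1+8/3)\|v\|^2/p^2$. The function $f=\sum_k\ip{T_k}{z^{\otimes k}}$ has this form, and so does each of the $d$ coordinates of $f(z)z$. In each case
\[
\|v\|^2\le\sum_k(k+2)(k+3)\|T_k\|^2\le C_\rho\Big(\sum_k\rho^k\|T_k\|\Big)^2 .
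\]
This proves the case $\om=1$ of
\begin{equation}\label{e:interp}
\var[\Xi_{A_1}(f)]\le C_\rho|f|_\om^2\,p^{-1-\om},\qquad\var[\Xi_{A_1}(fz)]\le C_\rho|f|_\om^2\,d^\om p^{-1-\om}.
\end{equation}
The case $\om=0$ follows from Proposition~\ref{p:base}. Each estimation error is a linear map of $f$ into an $L^2$ space, so the three-lines theorem gives \eqref{e:interp} for all $\om\in[0,1]$.

Choose $\rho>1$ such that $\phi$ is holomorphic near $L(\rho R,\om)$. Since $|\ip\cdot\theta|_1\le\rho R$, Lemma~\ref{l:lens} with $\beta=1$ gives $|\phi(\ip\cdot\theta)|_\om\le C$. Insert this in \eqref{e:interp}.
\end{proof}

The remaining results involve two functions of $a>0$. With $\psi_a(t)=\arsinh(a\cosh t)$, set
\[
\Omega(a)=\inf_{t>0}\frac{\psi_a(t)}t,\qquad\oO(a)=\inf_{\tau>0}\frac{\int_\tau^\infty\psi_a(t)\,(\sinh t)^{-2}\,dt}{\int_\tau^\infty t\,(\sinh t)^{-2}\,dt}.
\]
Appendix~\ref{a:omega} shows that $\Omega\le\oO\le\min(1,1.2\,\Omega)$.

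\begin{theorem}\label{t:second}
Let $\phi$ be holomorphic in the strip $|\im\zeta|<b$, and let $0<\om<\Omega(b/R)$. Then, for every dataset and every $\|\theta\|\le R$,
\[
\var[\Xi_{A_2}(g_\theta)]\le\frac{C(\phi,R,\om)}p\Big(\frac dp\Big)^\om .
\]
\end{theorem}
The proof, in Appendix~\ref{a:second}, replaces interpolation by a differential inequality for singular values.

\subsection{The optimal exponent}
We compare these bounds with all samplers that, like those of \cite{BGL21}, are fixed before the optimization starts. Define
\[
V_{\phi,R}(p,d)=\sup_{N,\,z_1,\dots,z_N}\ \inf_w\ \sup_{\|\theta\|\le R}\E\Big\|\sum_{i=1}^Nw_ig_\theta(z_i)-\Xi_N(g_\theta)\Big\|^2 .
\]
Here $w\in\R^N$ is a random vector with at most $p$ nonzero entries on average. It may be biased, have negative entries, and depend on $\phi$, $R$ and the data. Call $\om\ge0$ \emph{attainable} if, for some $C$,
\[
V_{\phi,R}(p,d)\le Cd^Cp^{-1-\om}\qquad\text{for all }p,d\ge1 .
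\]
Thus any polynomial dependence on $d$ is allowed. Let $\om^*(\phi,R)$ be the supremum of the attainable exponents.

\begin{theorem}\label{t:opt}
Let $\phi:\R\to\R$ be continuous.
\begin{enumerate}
\item[(a)] We have $\om^*(\phi,R)>0$ for every $R>0$ if and only if $\phi$ is real-analytic.
\end{enumerate}
Suppose now that $\phi$ is real-analytic and not a polynomial. Let $r\le\infty$ be its radius of convergence at $0$.
\begin{enumerate}
\item[(b)] We have $\om^*(\phi,R)\le1$, with equality if and only if $R\le r$.
\item[(c)] If $r<\infty$, then $\om^*(\phi,R)\le\oO(r/R)$. If $\phi$ is holomorphic in $|\im\zeta|<b$, then $\om^*(\phi,R)\ge\Omega(b/R)$.
\item[(d)] If $R<r$ and $K\ge1$ is fixed, then $cd/p^2\le V_{\phi,R}(p,d)\le Cd/p^2$ for all large $d$ and $d\le p\le d^K$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{a:lower}. Part (a) is reminiscent of Katznelson's theorem that only analytic functions operate on the Wiener algebra \cite{Kat58}. Testing a function on spheres of all dimensions is an idea of Schoenberg \cite{Sch42}.

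\section{Examples}\label{s:examples}
\paragraph{Linear and logistic regression.} These are the two losses in the experiments of \cite{BGL21}. The least-squares gradient is a subvector of \eqref{e:glm}, with $z=(x,y)$, parameter $(\theta,-1)$ and $\phi(t)=t$. Its variance under $A_1$ is $\mathcal O(d/p^2)$. For logistic regression, take $z=yx$ with $y=\pm1$, and $\phi(t)=-1/(1+e^t)$. The poles nearest to the real axis are $\pm i\pi$, so $r=b=\pi$. Theorems~\ref{t:first} and~\ref{t:opt} and Lemma~\ref{l:omega} give the following.

\begin{corollary}
For logistic regression, $A_1$ satisfies \eqref{e:headline} with $\om=1$ if $R<\pi$, and with every $0<\om<\frac4\pi\arctan\frac\pi R$ otherwise. The optimal exponent $\om^*$ equals $1$ if and only if $R\le\pi$, and for every $R$,
\[
\Omega(\pi/R)\le\om^*\le1.2\,\Omega(\pi/R).
\]
As $R\to\infty$, we have $4.74-o(1)\le R\,\om^*\le5.59$. As $\eps=\log(R/\pi)\downarrow0$, we have $1-\om^*\sim2\eps/\log(1/\eps)$.
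\end{corollary}

\paragraph{Deep networks.} Let $\sigma$ and $\ell$ be real-analytic on $\R$; tanh, softplus and GELU activations qualify. Consider a network of width at most $m$,
\[
a^1=W^1z+b^1,\qquad a^{k+1}=W^{k+1}\sigma(a^k)+b^{k+1}\quad(1\le k<H),
\]
with scalar output $a^H$ and loss $\mathcal L=\ell(a^H-y)$ or $\ell(ya^H)$. The label $y$ is a coordinate of $z$ times a constant, and the corresponding column of $W^1$ may be frozen at zero. Let $B$ bound this constant, the biases, the Euclidean norms of the rows of $W^1$, and the $\ell_1$ norms of the rows of the other $W^k$.

\begin{proposition}
There are $C,\om>0$, depending only on $\sigma,\ell,B,H$, such that $\var[\Xi_{A_1}(\nabla_\theta\mathcal L)]\le C(d^\om+m)\,p^{-1-\om}$.
\end{proposition}
\begin{proof}
Take $\rho=2$, so that $|a^1_j|_1\le3B$ and $|y|_1\le2B$. Apply Lemma~\ref{l:lens} once per layer, each time with a sufficiently thin lens, and use the $\ell_1$ bounds to pass to the next layer. This gives $\om>0$ such that all $\sigma(a^k_j)$, all $\sigma'(a^k_j)$ and $\partial\mathcal L/\partial a^H$ have $|\cdot|_\om$ norm at most $C$.

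The functions $\delta^k_i=\partial\mathcal L/\partial a^k_i$ satisfy $\delta^k_i=\sigma'(a^k_i)\sum_jW^{k+1}_{ji}\delta^{k+1}_j$. By submultiplicativity, $\sum_i|\delta^k_i|_\om\le CB\sum_j|\delta^{k+1}_j|_\om$, so these sums are bounded in every layer. The gradient consists of the blocks $\delta^1_jz$, $\delta^{k+1}_j\sigma(a^k_i)$ and $\delta^k_j$. Sum \eqref{e:interp} over these blocks.
\end{proof}

\paragraph{Lipschitz links.} For losses such as the Huber loss, the link is only Lipschitz. A gain remains as soon as $p/d$ is large, and its worst-case order can be found exactly. The proof is in Appendix~\ref{a:lip}.

\begin{proposition}\label{p:lip}
Let $R=1$ and $p\ge2d$. For every $1$-Lipschitz $\phi:[-1,1]\to[-1,1]$,
\[
\var[\Xi_{A_1}(g_\theta)]\le\frac C{p\log^2(p/d)} .
\]
If $d\ge2\lceil\log_2(4p/d)\rceil$, some such $\phi$ has $V_{\phi,1}(p,d)\ge c/(p\log^2(p/d))$. Both constants are absolute.
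\end{proposition}

\section{Discussion}
For linear models, a variance exponent that is independent of the dimension exists exactly when the link is analytic. Three questions remain. First, the logistic exponent for $R>\pi$ is determined here only up to the gap between $\Omega$ and $\oO$. Second, we do not know whether the exponent of $A_2$ can be reached in polynomial time. Third, one draw of $A_1$ costs more than a full gradient of a linear model. Our results therefore concern the variance per gradient evaluation, and turning them into savings in running time calls for faster balancing.

\appendix
\section*{Appendices}
\setcounter{equation}{0}\setcounter{theorem}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\renewcommand{\thesection}{S\arabic{section}}

\section{Fluctuation analysis for the second estimator}\label{a:second}
We prove Theorem~\ref{t:second}. Put $q=2/(1+\om)\in(1,2)$ and
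\[
\chi(\om)=\sup_{t>0}\frac{\sinh(\om t)}{\cosh t}.
\]
By definition, $\Omega(a)\ge\om$ if and only if $\chi(\om)\le a$. Since $\chi(\om)/\om$ is nondecreasing, the hypothesis $\om<\Omega(b/R)$ gives $\chi(\om)R<b$.

\subsection{Singular values of plane waves}
Fix an even set $S$ of size $n\ge2$, finitely many $\theta_j$ of norm at most $R$, and probability vectors $(\mu_i)_{i\in S}$ and $(\nu_j)$. For a function $F$, let $M_F$ be the matrix with entries $\sqrt{\mu_i\nu_j}\,F(\ip{z_i}{\theta_j})$. Write $\|\cdot\|_q$ for the $\ell_q$ norm of the singular values. The next computation is modelled on bounds for entangling rates in quantum information \cite{DVCLP01}; see \cite{Kim25} for a version with R\'enyi entropies.

\begin{lemma}\label{l:wave}
For real $\lambda$ and $F(t)=e^{i\lambda t}$, we have $\|M_F\|_q\le e^{\chi(\om)R|\lambda|}$.
\end{lemma}
\begin{proof}
Write $M=M_F$. Let $Z_k$ and $U_k$ be the diagonal matrices of the $k$th coordinates of the $z_i$ and of the $\theta_j$. Then $dM/d\lambda=i\sum_kZ_kMU_k$. Take a singular value decomposition $M=\sum_js_je_jf_j^*$ with all $s_j>0$, and put
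\[
T_{jl}=\sum_k(e_j^*Z_ke_l)(f_l^*U_kf_j).
\]
Then $T_{lj}=\overline{T_{jl}}$. By the Cauchy--Schwarz and Bessel inequalities,
\[
\sum_l|T_{jl}|\le\Big(\sum_k\|Z_ke_j\|^2\Big)^{1/2}\Big(\sum_k\|U_kf_j\|^2\Big)^{1/2}\le R.
\]
Since $q>1$, the map $M\mapsto\|M\|_q^q$ is differentiable, with derivative $H\mapsto q\re\sum_js_j^{q-1}e_j^*Hf_j$. Therefore
\[
\frac d{d\lambda}\|M\|_q^q=-q\sum_{j,l}s_j^{q-1}s_l\im T_{jl}=-\frac q2\sum_{j,l}\big(s_j^{q-1}s_l-s_l^{q-1}s_j\big)\im T_{jl}.
\]
If $(s_j/s_l)^q=e^{2t}$, then
\[
\frac{|s_j^{q-1}s_l-s_l^{q-1}s_j|}{s_j^q+s_l^q}=\frac{|\sinh(\om t)|}{\cosh t}\le\chi(\om).
\]
The derivative is thus at most $q\chi(\om)R\|M\|_q^q$ in absolute value. At $\lambda=0$ the matrix has rank one and norm one. Gr\"onwall's inequality finishes the proof.
\end{proof}

For $F(t)=t^k$, the matrix $M_F$ is a product of two matrices of Hilbert--Schmidt norms at most $1$ and $R^k$. Summing the exponential series, we get $\|M_F\|_q\le\|M_F\|_1\le e^{R|\lambda|}$ for $F(t)=e^{\lambda t}$.

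Choose $\delta>0$ with $\chi(\om)R+\delta<b$. Let $\zeta$ lie on the boundary of the rectangle $|\re\zeta|\le R+\delta$, $|\im\zeta|\le\chi(\om)R+\delta$. On the right and top sides, respectively, we have for $|t|\le R$
\[
\frac1{\zeta-t}=\int_0^\infty e^{-\lambda(\zeta-t)}d\lambda,\qquad\frac1{\zeta-t}=-i\int_0^\infty e^{i\lambda(\zeta-t)}d\lambda .
\]
The other two sides are symmetric. The two exponential bounds give $\|M_F\|_q\le1/\delta$ for $F(t)=(\zeta-t)^{-1}$. By Cauchy's formula,
\begin{equation}\label{e:schatten}
\|M_\phi\|_q\le C(\phi,R,\om).
\end{equation}

To pass to gradients, write $\widetilde M=[Z_1M\ \cdots\ Z_dM]$ for any matrix $M$ with $n$ rows. This map is linear and does not increase $\|\cdot\|_2$, so $\|\widetilde M\|_1\le\sqrt n\|M\|_2$. It sends rank-one matrices to matrices of rank at most $d$, so also $\|\widetilde M\|_1\le\sqrt d\|M\|_1$. Apply the second bound to the part of $M_\phi$ with singular values above $\tau=(d/n)^{1/q}$, and the first bound to the rest. By \eqref{e:schatten},
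\begin{equation}\label{e:trace}
\|\widetilde M_\phi\|_1\le C\big(\sqrt d\,\tau^{1-q}+\sqrt n\,\tau^{1-q/2}\big)=2C\sqrt{d^\om n^{1-\om}}.
\end{equation}
This holds uniformly in $\mu$ and $\nu$.

\subsection{From singular values to signs}
Keep $\nu$ fixed, and let $y_i$ be the concatenation over $j$ of the vectors $\sqrt{\nu_j}\,g_{\theta_j}(z_i)$. Up to the order of the columns, $\widetilde M_\phi$ has rows $\sqrt{\mu_i}\,y_i$. For $\eta>0$, choose $\mu$ to maximize $\Psi=\tr\Sigma^{1/2}$, where $\Sigma=\eta I+\sum_i\mu_iy_iy_i^\top$. Differentiating towards the $i$th vertex of the simplex gives
\[
y_i^\top\Sigma^{-1/2}y_i\le\sum_k\mu_k\,y_k^\top\Sigma^{-1/2}y_k\le\Psi .
\]
So the vectors $v_i=\Psi^{-1/2}\Sigma^{-1/4}y_i$ have norm at most one. Section~\ref{s:gsw}, with any pairing, provides signs such that
\[
\sum_j\nu_j\,\E\Big\|\sum_i\eps_ig_{\theta_j}(z_i)\Big\|^2=\Psi\,\E\Big\|\Sigma^{1/4}\sum_i\eps_iv_i\Big\|^2\le8\Psi^2 .
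\]
For small $\eta$, \eqref{e:trace} bounds this by $Cd^\om n^{1-\om}$. The left side is bilinear in $\nu$ and in the law of the signs, and the latter ranges over a compact polytope. By the minimax theorem, the minimum of \eqref{e:game} is at most $Cd^\om n^{1-\om}$. Proposition~\ref{p:round} now gives Theorem~\ref{t:second}.\qed

\section{Lower bounds}\label{a:lower}
Throughout this section, $0<\alpha<1$, $h(t)=\phi(\alpha Rt)$ and $V=V_{\phi,R}$.

\subsection{Hard datasets}
\begin{lemma}\label{l:gram}
Let $x_1,\dots,x_n$ and a random vector $u$ lie in the unit ball of $\R^m$. Suppose that the random variables $h(\ip{x_i}u)$ have Gram matrix $\succeq\gamma I$ in $L^2$. If $J\ge1$, $d\ge m+J$ and $p\le nJ/2$, then $V(p,d)\ge(1-\alpha^2)\gamma/(2nJ)$.
\end{lemma}
\begin{proof}
Take the $N=nJ$ points $z_{ij}=(\alpha x_i,\sqrt{1-\alpha^2}\,e_j)$, where $e_1,\dots,e_J$ are coordinate vectors of $\R^{d-m}$, and take $\theta=(Ru,0)$. The error in the direction $e_j$ is $\sqrt{1-\alpha^2}\sum_i(w_{ij}-1/N)h(\ip{x_i}u)$. Averaged over $u$, the squared error is therefore at least $(1-\alpha^2)\gamma\sum_{i,j}(w_{ij}-1/N)^2$. On average at least $N/2$ weights vanish, so the last sum has mean at least $1/(2N)$.
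\end{proof}

For $m\ge4$, let $\mu_m$ be the law of one coordinate of a uniform point of $\mathbb S^{m-1}$. Its density is proportional to $(1-t^2)^{(m-3)/2}$. Let $P_{m,k}$ be its orthonormal (Gegenbauer) polynomials, and put $c_{m,k}=\int hP_{m,k}\,d\mu_m$. The space of spherical harmonics of degree $k$ has dimension $D_{m,k}\ge\binom{m+k-2}k$, and $D_{m,k}\sim m^k/k!$ for fixed $k$.

The projection of $h(\ip x\cdot)$ on this space is $c_{m,k}Y_x$, where $Y_x=P_{m,k}(\ip x\cdot)$ has norm one. By the addition formula, the average of $Y_x\otimes Y_x$ over the sphere is $I/D_{m,k}$. By the law of large numbers, for large $M$ there are $M$ points with $\sum Y_x\otimes Y_x\preceq(2M/D_{m,k})I$.

We now apply the restricted invertibility theorem of Bourgain and Tzafriri, in the form proved in \cite{SS12}: \emph{among $M$ unit vectors with $\sum y_i\otimes y_i\preceq\Lambda I$, there are $\lfloor M/(4\Lambda)\rfloor$ whose Gram matrix is $\succeq I/4$.} Lemma~\ref{l:gram} then applies with $\gamma=c_{m,k}^2/4$, and yields
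\begin{equation}\label{e:sphere}
V(p,d)\ge\frac{(1-\alpha^2)c_{m,k}^2}{8nJ}\qquad\text{if }n\le D_{m,k}/8,\quad p\le nJ/2,\quad d\ge m+J .
\end{equation}
Suppose that $\om>0$ is attainable. Taking $J=1$, $d=m+1$, $p=\lfloor D_{m,k}/16\rfloor$ and $n=2p$, we find
\begin{equation}\label{e:coef}
c_{m,k}^2\le Cm^CD_{m,k}^{-\om}\qquad(m\ge4,\ k\ge0).
\end{equation}
When $D_{m,k}<16$, this holds simply because $h$ is bounded.

\subsection{An attainable exponent forces analyticity}\label{a:analytic}
Assume \eqref{e:coef} and fix $\kappa>0$. Put $K_m=\lceil\kappa m\rceil$ and $h_m=\sum_{k\le K_m}c_{m,k}P_{m,k}$, and define
\[
T(s)=\tfrac12\log(1+1/s),\qquad E(\kappa)=\int_0^\kappa T(s)\,ds .
\]
The numbers $n_k=\binom{m+k-2}k$ increase with $k$, and Stirling's formula gives $n_{K_m}=e^{m(2E(\kappa)+o(1))}$. For any $0<\eta<\om$,
\[
\sum_{k>K_m}n_k^{-\om}\le n_{K_m}^{\eta-\om}\sum_{k\ge0}n_k^{-\eta}.
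\]
The last sum is finite for large $m$ and decreases with $m$. Since $\eta$ is arbitrary,
\begin{equation}\label{e:tail}
\|h-h_m\|_{L^2(\mu_m)}\le e^{-m(\om E(\kappa)+o(1))}.
\end{equation}
On $[-\delta,\delta]$, with $\delta<1$, the density of $\mu_m$ is at least $\frac12(1-\delta^2)^{m/2}$. Hence $h_m\to h$ geometrically in $L^2[-\delta,\delta]$ whenever
\begin{equation}\label{e:delta}
4\om E(\kappa)>-\log(1-\delta^2).
\end{equation}
In that case Bernstein's argument applies. The polynomials $h_{m+1}-h_m$ have degree $\mathcal O(m)$ and geometrically small norm in $L^2[-\delta,\delta]$. Their Legendre expansions show that they are also geometrically small on a thin ellipse around $[-\delta,\delta]$. So $h$, being continuous, is analytic on that interval.

Since $E(\kappa)\to\infty$, every $\delta<1$ satisfies \eqref{e:delta} for some $\kappa$. Letting $\alpha,\delta\to1$ shows that $\phi$ is analytic on $(-R,R)$.

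\subsection{An attainable exponent bounds the radius of convergence}\label{a:radius}
The polynomials satisfy $tP_{m,k}=\beta_{k+1}P_{m,k+1}+\beta_kP_{m,k-1}$, where
\[
\beta_k^2=\frac{k(k+m-3)}{(2k+m-2)(2k+m-4)}=\frac14-\frac{(m-2)(m-4)}{4(2k+m-2)(2k+m-4)}
\]
is nondecreasing in $k\ge1$. Fix $a>0$, and let $r_k$ be the positive root of $r_k^2=ar_k+\beta_k^2$. It is nondecreasing too. On the disc $|\zeta|\le a$, the monic polynomial of degree $k$ is bounded by $r_1\cdots r_k$. This is clear for $k\le1$, and by induction the monic recurrence bounds the next polynomial by
\[
r_1\cdots r_{k-1}(ar_k+\beta_k^2)\le r_1\cdots r_{k+1}.
\]
Hence $|P_{m,k}(\zeta)|\le\prod_{j\le k}r_j/\beta_j$. Now $\log(r_j/\beta_j)=\arsinh(a/(2\beta_j))$, and
\[
\frac1{4\beta_j^2}\le\frac{(2j+m-3)^2}{4j(j+m-3)}=\cosh^2T\Big(\frac j{m-3}\Big)\le\cosh^2T\Big(\frac jm\Big).
\]
Since $T$ is decreasing, comparing the sum with an integral gives
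\begin{equation}\label{e:growth}
\sup_{|\zeta|\le a}|P_{m,k}(\zeta)|\le\exp\Big(m\int_0^{k/m}\psi_a(T(s))\,ds\Big).
\end{equation}

We compare the truncations in dimensions $m$ and $m+2$. Note that $d\mu_{m+2}=\frac m{m-1}(1-t^2)\,d\mu_m\le2\,d\mu_m$. The identity shows that, in $L^2(\mu_{m+2})$, the function $h-h_m$ is orthogonal to all polynomials of degree at most $K_m-2$. The same holds for $h-h_{m+2}$. Thus $h_{m+2}-h_m$ is a combination of the $P_{m+2,k}$ with $K_m-1\le k\le K_{m+2}$. The number of these terms is bounded, and \eqref{e:tail} bounds their coefficients. By \eqref{e:growth},
\[
\sup_{|\zeta|\le a}|h_{m+2}(\zeta)-h_m(\zeta)|\le\exp\Big(m\int_0^\kappa\big[\psi_a(T(s))-\om T(s)\big]ds+o(m)\Big).
\]
The substitution $t=T(s)$ turns the integral into $\frac12\int_{T(\kappa)}^\infty(\psi_a(t)-\om t)(\sinh t)^{-2}dt$.

If $\om>\oO(a)$, this integral is negative for some $\kappa$. Then $h_{2m}$ converges uniformly on $|\zeta|\le a$. The limit agrees with $h$ near $0$, because \eqref{e:delta} holds for small $\delta$. So the radius of convergence $r$ of $\phi$ is at least $\alpha Ra$ for every $\alpha<1$.

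Consequently $\om\le\oO(a)$ for every $a>r/R$. Concavity of $\arsinh$ gives $\oO(\lambda a)\le\lambda\oO(a)$ for $\lambda\ge1$, so we may let $a\downarrow r/R$. Every attainable $\om$ therefore satisfies $\om\le\oO(r/R)$ when $r<\infty$.

\subsection{Proof of Theorem~\ref{t:opt}}
Part (a) follows from Theorem~\ref{t:first} and Appendix~\ref{a:analytic}. Part (c) follows from Theorem~\ref{t:second} and Appendix~\ref{a:radius}.

Now let $\phi$ be real-analytic and not a polynomial, so that $h^{(k)}(0)\ne0$ for infinitely many $k$. Rodrigues' formula and integration by parts give
\[
c_{m,k}=\frac{\beta_1\cdots\beta_k}{k!}\int h^{(k)}\,d\mu_{m+2k};
\]
the constant is identified by taking $h=t^k$. As $m\to\infty$, we have $\beta_j^2\sim j/m$ and $\mu_{m+2k}$ concentrates at $0$. Hence
\begin{equation}\label{e:taylor}
D_{m,k}\,c_{m,k}^2\longrightarrow\big(h^{(k)}(0)/k!\big)^2 .
\end{equation}
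If some $\om>1$ were attainable, \eqref{e:coef} would make this limit zero for all large $k$. So $\om^*\le1$. If $R>r$, then $\om^*\le\oO(r/R)<1$ by Lemma~\ref{l:omega}. If $R\le r$ and $\om<1$, the lens $L(R,\om)$ lies in the open disc of convergence, except possibly for its two real vertices, where $\phi$ is also analytic. Theorem~\ref{t:first} then gives $\om^*\ge1$. This proves (b).

The upper bound in (d) is Theorem~\ref{t:first} with $\om=1$. For the lower bound, fix $\alpha=1/2$ and $k\ge K$ with $h^{(k)}(0)\ne0$. By \eqref{e:taylor}, $c_{m,k}^2\ge c/D_{m,k}$ for all $m\ge m_0$. Take $J=\lceil d/2\rceil$ and $n=\lceil4p/d\rceil$, and let $m\ge m_0$ be minimal with $D_{m,k}\ge8n$. Then $D_{m,k}\le Cn$, and $m\le Cd^{1-1/K}\le d-J$ for large $d$. So \eqref{e:sphere} gives $V(p,d)\ge c/(n^2J)\ge cd/p^2$.\qed

\section{The two exponent functions}\label{a:omega}
\begin{lemma}\label{l:omega}
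\begin{enumerate}
\item[(i)] $\Omega\le\oO\le\min(1,1.2\,\Omega)$, and $\oO(a)<1$ for $a<1$.
\item[(ii)] $\liminf_{a\to0}\Omega(a)/a\ge1.5088$, and $\oO(a)\le1.779\,a$.
\item[(iii)] As $\eps\downarrow0$, both $1-\Omega(e^{-\eps})$ and $1-\oO(e^{-\eps})$ are asymptotic to $2\eps/\log(1/\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly $\Omega\le\oO$. Let $X$ have density proportional to $(\sinh t)^{-2}$ on $[\tau,\infty)$, and put $x=e^{-2\tau}$. Direct integration gives $\E\cosh X=e^\tau$ and
\[
\E X=\tau+\frac{1-x}{2x}\log\frac1{1-x}=\tau+\frac12-\sum_{k\ge1}\frac{x^k}{2k(k+1)} .
\]
By Jensen's inequality, $\oO(a)\le\arsinh(ae^\tau)/\E X$. The choice $\tau=\log2$ gives $\oO(a)\le1.779\,a$. Next, given $t>0$, choose $\tau$ with $e^\tau=\cosh t$. Since $4^{-k}\binom{2k}k\ge1/(k+1)$,
\[
t=\tau+\log(1+\sqrt{1-x})=\tau+\log2-\sum_{k\ge1}\binom{2k}k\frac{x^k}{2k\,4^k}\le\E X+\log2-\frac12 .
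\]
For $t\ge1.19$ this implies $\E X\ge t/1.2$, and so $\oO(a)\le1.2\,\psi_a(t)/t$. On $(0,1.19]$, both $\psi_a(t)/\cosh t$ and $\cosh(t)/t$ decrease. The infimum defining $\Omega$ may thus be restricted to $t\ge1.19$, and $\oO\le1.2\,\Omega$ follows.

For $\om\le1$, the power series gives $\sinh(\om t)\le\om t+\om^3\sinh t$. As $\max_tt/\cosh t<0.66275$, we get $\chi(\om)\le0.66275\,\om+\om^3$, with $\chi$ as in Appendix~\ref{a:second}. This completes (ii).

Finally, write $\psi_a(t)=t+\log a+\Delta(t)$, where
\[
\Delta(t)=\log(1+e^{-2t})+\log\frac{1+\sqrt{1+(a\cosh t)^{-2}}}2\in\Big[\tfrac12e^{-2t},\,(1+a^{-2})e^{-2t}\Big].
\]
Letting $\tau\to\infty$ gives $\oO\le1$. Let $a=e^{-\eps}<1$. Since $\E X\le\tau+1/2$,
\[
1-\oO(a)\ge\frac{\eps-(1+a^{-2})e^{-2\tau}}{\tau+1/2}
\]
whenever the numerator is positive. This completes (i). The choice $e^{-2\tau}=\eps/\log(1/\eps)$ gives the lower bound in (iii). Conversely, $\eps>\Delta(t)$ forces $t>\frac12\log\frac1{2\eps}$. So, for $\eps<1/2$, we have $1-\Omega(a)=\sup_t(\eps-\Delta(t))/t\le2\eps/\log\frac1{2\eps}$.
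\end{proof}

\section{Proof of Proposition~\ref{p:lip}}\label{a:lip}
By Jackson's theorem, some polynomial $Q$ of degree at most $k$ approximates $\phi$ within $C/k$ on $[-1,1]$. Bernstein's growth inequality gives $|Q|\le C9^k$ on the disc of radius $4$. With $\rho=2$, Cauchy's estimates then give $|Q(\ip\cdot\theta)|_1\le C9^k$. Apply \eqref{e:interp} with $\om=0$ to $\phi-Q$, and with $\om=1$ to $Q$. We obtain
\[
\var[\Xi_{A_1}(g_\theta)]\le\frac C{pk^2}+\frac{C\,81^kd}{p^2}.
\]
The choice $k=\lceil\frac1{10}\log(p/d)\rceil$ proves the upper bound.

For the lower bound, let $m=\lceil\log_2(4p/d)\rceil$, $n=2^m$, $J=\lceil d/2\rceil$ and $\alpha=1/\sqrt2$. Then $m+J\le d$ and $2p\le nJ\le8p$. Take $\phi(t)=\cos(\lambda t)/\lambda$ with $\lambda=\sqrt2\pi m$. Let the $x_i$ enumerate $m^{-1/2}\{0,1\}^m$, and let $u$ be uniform on this set. The variables $\lambda h(\ip{x_i}u)$ are the Walsh characters, so they are orthonormal. Lemma~\ref{l:gram} with $\gamma=\lambda^{-2}$ gives $V_{\phi,1}(p,d)\ge1/(32\lambda^2p)$.\qed

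\end{document}
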